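# A Short Proof of the Ahmed–Papageorgiou Lifting Theorem for Probabilistic Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed and Papageorgiou linearized a probabilistic set covering model by determining the facets of the convex hull of $\{(w,z,y): 0\le w\le z f(y)\}$, where $z$ and $y$ are binary and $f$ is positive and nonincreasing. They showed that the nontrivial facets are lifted from restrictions of this set, and that they are the lifted extended polymatroid inequalities when $f$ is also supermodular. We give a short, self-contained proof of both statements under the same assumptions. One projection shows that an inequality and its lifting define faces of equal codimension, which settles both directions of the lifting theorem at once. The supermodular case follows independently from the classical sorting argument after complementing $z$.

**Keywords:** convex hull, integer programming, lifting, set covering, supermodularity.

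## 1 Introduction

We study the mixed-binary set

$$Y=\{(w,z,y)\in\mathbb R\times\{0,1\}\times\{0,1\}^I:\ 0\le w\le z f(y)\}, \tag{1}$$

where $I$ is a finite index set and $f:\{0,1\}^I\to\mathbb R$ is positive and nonincreasing. The set arises in covering problems in which a selected column covers an item only with some probability. If first and second moments are known, the coverage probability is bounded below by a sum of terms $zf(y)$, one per column. Here $z$ records whether that column is selected, and $y$ records which other columns are.

The main polyhedral result of Ahmed and Papageorgiou [1] describes $\operatorname{conv}(Y)$. Their lifting theorem (Proposition 7 of [1]) gives the form of every nontrivial facet. It also shows that an inequality of this form is a facet exactly when its restriction to its own support is one. Their Corollary 1 identifies the coefficients in the covering model, where $f$ is supermodular.

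Their proof, the only one of the lifting theorem that we know, takes seven propositions and a lemma. For the difficult direction, it writes a non-facet as a combination of the inequalities in a complete description of the restricted set. It then treats two cases according to the multipliers. The corollary further relies on a convex hull theorem of Atamtürk and Narayanan [2]. Throughout, statement numbers and comments on [1] refer to the July 2011 version; we have not examined the text of the journal version.

Several lines of earlier work bear on the proof below. Convexifying a supermodular function by sorting coordinates goes back to Edmonds [5] and Lovász [7]. Tawarmalani, Richard and Xiong [9] combine this with complementing variables, and also derive envelopes of disjunctive functions. Wu, He and Tawarmalani [10] give a separation algorithm for the larger class of functions that are submodular (after a change of sign) on each of two opposite faces of the cube. Without supermodularity, Qu and Lee [8] study the lifting of facets to convex hulls of disjunctions. Balas and Oosten [3] study the dimension of projected polyhedra in general.

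The theorems on $Y$ are those of [1]. Our contribution is the proof:

1. For positive nonincreasing $f$, we prove both directions of the lifting theorem by one dimension count. It uses no multipliers and no description of the restricted sets, and it applies to faces of every dimension.

2. When $f$ is also supermodular, we obtain the facets directly, without the lifting theorem or the result of [2]. The method in this part is classical.

We keep two ingredients from [1]: the argument for the sign of the coefficients, and the tight points with $z=0$ that are used there for the easy direction of lifting.

Section 2 recalls the covering model and checks that it satisfies our assumptions. Section 3, which does not depend on Section 2 until its final corollary, contains the proof.

**Assumptions and Notation.** We identify subsets of $I$ with their incidence vectors, and write $d=|I|$ and $a(T)=\sum_{i\in T}a_i$. The dimension of a set is that of its affine hull, with $\dim\emptyset=-1$. We use two textbook facts about polytopes. First, the face of $\operatorname{conv}(Y)$ defined by a valid inequality is the convex hull of its tight points in $Y$. Second, a full-dimensional polytope is described by its facet-defining inequalities, and each of these appears, up to scaling, in every finite linear description.

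## 2 The Correlation-Certain Model

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $N^j=N\setminus\{j\}$. Let $\tilde a_1,\dots,\tilde a_n$ be Bernoulli random variables with $p_j=\mathbb P[\tilde a_j=1]>0$ and $p_{ij}=\mathbb P[\tilde a_i=\tilde a_j=1]$. Following [1], define

$$\Phi_j(t)=\max_{\ell=1,\dots,n-1}\left\{\frac{2p_j}{\ell+1}-\frac{t}{\ell(\ell+1)}\right\},\qquad g_j(x)=\Phi_j\Big(\sum_{i\in N^j}p_{ij}x_i\Big).$$

The model rests on the following bound of Kuai, Alajaji and Takahara.

**Proposition 1** [6] *For every $x\in\{0,1\}^n$,*

$$\mathbb P\Big[\sum_{j\in N}\tilde a_jx_j\ge1\Big]\ \ge\ \sum_{j\in N}g_j(x)x_j. \tag{2}$$

**Proof:** See Appendix A. □

**Remark.** Proposition 5 of [1] asserts that some distribution with the given moments attains (2). This can fail (compare [11]), and Appendix A gives an example. The model is therefore conservative rather than exact. The polyhedral results are unaffected.

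Coverage with probability at least $w$ is thus guaranteed if $\sum_j w'_j\ge w$ and, for each $j$, the pair $(w'_j,x)$ lies in

$$Y_j=\{(w'_j,x)\in\mathbb R\times\{0,1\}^n:\ 0\le w'_j\le g_j(x)x_j\}.$$

This is the set (1) with $I=N^j$, $z=x_j$ and $f=g_j$.

**Definition 1** *A set function $f$ is* supermodular *if $f(A)-f(A\cup\{i\})\ge f(B)-f(B\cup\{i\})$ whenever $A\subseteq B$ and $i\notin B$.*

**Proposition 2** *The function $g_j$ is positive, nonincreasing and supermodular on $N^j$, and $g_j(\emptyset)=p_j$.*

**Proof:** As a maximum of decreasing affine functions, $\Phi_j$ is decreasing and convex. Hence $\Phi_j(t)-\Phi_j(t+\delta)$ is nonincreasing in $t$ for each $\delta\ge0$. Since $p_{ij}\ge0$, monotonicity and supermodularity follow, as in [1]. Because $p_{ij}\le p_j$, the choice $\ell=n-1$ gives $g_j\ge 2p_j/n-p_j/n>0$. At $t=0$ the maximum is $p_j$, attained at $\ell=1$. □

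## 3 The Facets of the Convex Hull

Throughout this section $f$ is positive and nonincreasing. For $S\subseteq I$, let

$$Y^S=\{(w,1,T)\in Y:\ T\subseteq S\}.$$

The set $Y$ contains the point $(f(\emptyset),1,\emptyset)$ and all of $\{0\}\times\{0,1\}^{d+1}$. Hence $\dim Y=d+2$, and in the same way $\dim Y^S=|S|+1$. We call $w\ge0$, $0\le z\le1$ and $0\le y_i\le1$ the *bounds*. A facet of $\operatorname{conv}(Y)$ is *nontrivial* if it is not defined by a bound.

### 3.1 Nonincreasing Functions

The inequalities of interest are

$$w+\sum_{i\in I}a_iy_i\ \le\ bz+a(I)(1-z). \tag{3}$$

**Proposition 3** *Every nontrivial facet of $\operatorname{conv}(Y)$ is defined by an inequality (3) with $a\ge0$ and $b>0$. Finitely many such inequalities, together with $w\ge0$, $z\le1$ and $0\le y_i\le1$ for $i\in I$, describe $\operatorname{conv}(Y)$.*

**Proof:** Write a nontrivial facet as $\gamma w+\sum_i a_iy_i\le bz+c(1-z)$. It holds on $\{0\}\times[0,1]^{d+1}$, so if $\gamma\le0$ it would be implied by the bounds. We may therefore take $\gamma=1$. Its tight points in $Y$ then span a hyperplane other than $y_i=0$ and $z=1$.

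Consequently, for each $i$ some tight point has $y_i=1$. Lowering $y_i$ to $0$ keeps that point in $Y$, so $a_i\ge0$. Also, some tight point has $z=0$. At $z=0$ we have $w=0$ and $y$ is arbitrary, so $c=\max_T a(T)=a(I)$. The point $(f(\emptyset),1,\emptyset)$ gives $b>0$.

Finally, the valid inequality $w\le f(\emptyset)z$ has the form (3), and together with $w\ge0$ it implies $z\ge0$. □

The next proposition is the lifting theorem.

**Proposition 4** *Let $a\in\mathbb R^I_+$, $b\in\mathbb R$ and $S=\{i\in I:a_i>0\}$. Then (3) is valid for $Y$ if and only if*

$$w+\sum_{i\in S}a_iy_i\le b \tag{4}$$

*is valid for $Y^S$. In that case the two inequalities define faces of the same codimension in $\operatorname{conv}(Y)$ and $\operatorname{conv}(Y^S)$, respectively. In particular, one defines a facet if and only if the other does.*

**Proof:** Let $\rho$ be the linear map that sets $y_i$ to $0$ for every $i\notin S$. It changes neither side of (3).

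- At $z=0$, the points of $Y$ are the $(0,0,T)$, and (3) reads $a(T)\le a(I)$. This always holds, with equality exactly when $T\supseteq S$. So $\rho$ sends all these tight points to the single point $v=(0,0,S)$.
- At $z=1$, inequality (3) reads (4). Since $f(T\cap S)\ge f(T)$, the map $\rho$ sends this part of $Y$ into $Y^S$. It is onto, because it fixes $Y^S$.

This proves the statement on validity. It also shows that the sets $F\subseteq Y$ and $G\subseteq Y^S$ of tight points of (3) and (4) satisfy

$$\rho(F)=G\cup\{v\}.$$

The hyperplane $z=1$ contains $G$ but not $v$, so $\dim\rho(F)=\dim G+1$. The kernel of $\rho$ has as a basis the $d-|S|$ vectors $(0,0,S\cup\{i\})-v$ with $i\notin S$, and each is a difference of two points of $F$. Rank–nullity, applied to $\rho$ on the span of $F-F$, gives

$$\dim F=\dim G+1+d-|S|.$$

Equivalently, $\dim Y-\dim F=\dim Y^S-\dim G$. □

### 3.2 Supermodular Functions

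Let $S\subseteq I$, let $\pi(1),\dots,\pi(k)$ be an ordering of $S$, and put $S_t=\{\pi(1),\dots,\pi(t)\}$ with $S_0=\emptyset$. The *lifted extended polymatroid* (LEP) inequality of [1] for $(S,\pi)$ is (3) with

$$b=f(\emptyset),\qquad a_{\pi(t)}=f(S_{t-1})-f(S_t)\quad(t=1,\dots,k),\qquad a_i=0\quad(i\notin S). \tag{5}$$

**Proposition 5** *If $f$ is also supermodular, then the nontrivial facets of $\operatorname{conv}(Y)$ are exactly those defined by the LEP inequalities, and every LEP inequality defines one.*

**Proof:** Fix $(S,\pi)$. Its inequality holds at $z=0$ because $a\ge0$. It holds at $z=1$ because, for every $T\subseteq I$, monotonicity, telescoping and supermodularity give

$$f(\emptyset)-f(T)\ \ge\ f(\emptyset)-f(T\cap S)\ =\sum_{t\le k:\ \pi(t)\in T}\big[f(T\cap S_{t-1})-f(T\cap S_t)\big]\ \ge\ a(T).$$

Extend $\pi$ in any way to an ordering of $I$, and define $S_t$ accordingly for $t\le d$. The inequality is tight at the $d+2$ points

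$$(f(S_t),1,S_t)\quad(t=0,\dots,k),\qquad(0,0,S_t)\quad(t=k,\dots,d) \tag{6}$$

of $Y$. Their $(z,y)$-parts are the vertices of the $(d+1)$-dimensional simplex

$$1\ge y_{\pi(1)}\ge\dots\ge y_{\pi(k)}\ \ge\ 1-z\ \ge\ y_{\pi(k+1)}\ge\dots\ge y_{\pi(d)}\ge0. \tag{7}$$

So they are affinely independent, and the inequality defines a facet. It is not a bound, since $w$ has coefficient $+1$.

Conversely, let $(w,z,y)$ satisfy the bounds and all LEP inequalities. Sorting $1-z$ and the $y_i$ places $(z,y)$ in one of the simplices (7). The corresponding convex combination of the points (6) is a point $(\bar w,z,y)\in\operatorname{conv}(Y)$ at which an LEP inequality is tight. Hence $0\le w\le\bar w$. Since $(0,z,y)\in\operatorname{conv}(Y)$ as well, we get $(w,z,y)\in\operatorname{conv}(Y)$. The bounds and the LEP inequalities thus describe $\operatorname{conv}(Y)$, and there are no other facets. □

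**Remark.** The simplices (7) form the Kuhn triangulation of the cube in the variables $(1-z,y)$, so this is the argument of [5, 7] with one variable complemented, as in [9]. It also recovers the separation rule of [1]. The LEP inequality found by sorting is a most violated one, because $(\bar w,z,y)$ satisfies all the others.

**Example.** Sorting alone does not cover the generality of Section 3.1. Let $I=\{1,2\}$, with $f(\emptyset)=f(\{1\})=f(\{2\})=2$ and $f(I)=1$. The inequality $w+y_1+y_2\le3$ defines a facet of $\operatorname{conv}(Y^I)$. By Proposition 4, $w+y_1+y_2\le 3z+2(1-z)$ defines a facet of $\operatorname{conv}(Y)$. It is not an LEP inequality, since $b\ne f(\emptyset)$.

We now return to the covering model. Write $Y^S_{j1}$ for the restriction $Y^S$ of $Y_j$. Rearranging (3) gives Proposition 7 and Corollary 1 of [1] in their original form.

**Corollary 1** *Under the assumptions of Section 2, the following hold for every $j\in N$.*

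*(a) The polytope $\operatorname{conv}(Y_j)$ is described by $w'_j\ge0$, $x_j\le1$, $0\le x_i\le1$ for $i\in N^j$, and finitely many inequalities*

$$w'_j+\Big(b-\sum_{i\in N^j}a_i\Big)(1-x_j)+\sum_{i\in N^j}a_ix_i\le b,\qquad a\ge0,\ b>0. \tag{8}$$

*(b) An inequality (8) defines a facet of $\operatorname{conv}(Y_j)$ if and only if $w'_j+\sum_{i\in S}a_ix_i\le b$ defines a facet of $\operatorname{conv}(Y^S_{j1})$, where $S=\{i\in N^j:a_i>0\}$.*

*(c) The nontrivial facets of $\operatorname{conv}(Y_j)$ are exactly the inequalities (8) with $b=p_j$ and with $a$ given by (5) for $f=g_j$, as $S$ ranges over the subsets of $N^j$ and $\pi$ over the orderings of $S$.*

**Proof:** By Proposition 2, we may apply Propositions 3, 4 and 5 with $f=g_j$. □

## Appendix A

This appendix concerns the probability bound and is not used in Section 3.

**Proof of Proposition 1:** Let $K=\sum_j\tilde a_jx_j$. We start from the counting identity used in [4, 6],

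$$\mathbb P[K\ge1]=\sum_{j:\,x_j=1}\mathbb E[\tilde a_j/K],$$

where $0/0=0$. For integers $K,\ell\ge1$,

$$\frac1K-\frac{2}{\ell+1}+\frac{K-1}{\ell(\ell+1)}=\frac{(K-\ell)(K-\ell-1)}{K\ell(\ell+1)}\ \ge\ 0.$$

If $x_j=1$, then $\tilde a_j(K-1)=\sum_{i\in N^j}\tilde a_i\tilde a_jx_i$. Multiplying the last inequality by $\tilde a_j$ and taking expectations therefore gives

$$\mathbb E[\tilde a_j/K]\ \ge\ \frac{2p_j}{\ell+1}-\frac{\sum_{i\in N^j}p_{ij}x_i}{\ell(\ell+1)}.$$

Maximizing over $\ell$ and summing over $j$ proves (2). □

**Example.** Let $n=3$ and $x=(1,1,1)$, with $p_1=1/2$ and $p_2=p_3=p_{12}=p_{13}=p_{23}=1/4$. These moments are realized exactly when $\tilde a_2=\tilde a_3\le\tilde a_1$ almost surely, with the stated marginals. The left side of (2) is then $1/2$. The right side is $1/4+1/12+1/12=5/12$, so no distribution with these moments attains the bound.
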